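# Private Announcements Match Deterministic Full-Information Play, up to Polylogarithmic Factors, in Monotone Subadditive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Morgenstern, Sharma and Smith showed that differentially private counters let arriving players share resources with a polylogarithmic loss of welfare. They asked which features of a game make such private coordination possible. We show that it is enough for the objective, whether a welfare or a cost, to be monotone and subadditive.

Consider such a game with $m$ actions and $n$ rounds, any of which may be empty. Suppose that a deterministic scheme which sees all past actions is $c$-competitive. For $0<\epsilon\le1$ and $\delta>0$, we construct $(\epsilon,\delta)$-differentially private public announcements such that players who follow them achieve ratio $c\cdot\mathrm{polylog}(nm/\delta\beta)/\epsilon$ with probability $1-\beta$, even against adaptive arrivals. When players may have arbitrary action sets, they need only be greedy with respect to displayed scores, and $c$ may be the ratio of the best deterministic online algorithm. A loss of $\Omega(\log n/\epsilon)$ can be necessary, and without subadditivity the loss can be polynomial.

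The mechanism runs the given scheme on a synthetic history generated online. It is not computationally efficient, and we do not claim that following it is an equilibrium.

## 1 Introduction

A regulator who sees the decisions of earlier participants can help later ones avoid duplicating them. If those decisions are confidential, the regulator must give useful advice while revealing almost nothing about any one of them. Blum, Morgenstern, Sharma and Smith [5] formalized this problem. They solved it for resource sharing by publishing noisy usage counts, and they examined scheduling, cut and cost-sharing games one at a time. Their closing question asks for a general account of the games in which private public information is useful.

Counters do not suggest such an account. In a general game, good advice may depend on the past in an arbitrary and unstable way, and no small list of statistics need summarize it. We show that the stability of the advice is irrelevant. If the objective is monotone and has no complementarities, every deterministic worst-case guarantee available with full information survives privacy, up to a factor $\mathrm{polylog}/\epsilon$.

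### 1.1 Game Model

There are $n$ rounds and $m$ actions. Round $t$ has a public family $\mathcal A_t$ of nonempty subsets of $[m]$, called *types*. Either the round is empty, and we write $a_t=\bot$, or a player arrives with a private type $A_t\in\mathcal A_t$ and chooses $a_t\in A_t$. Every sequence of types and empty rounds is allowed. By adding rounds that are always empty, we assume $n=2^h$ with $h\ge1$.

Let $E=[n]\times[m]$ and $M=nm$. A *profile* is a subset of $E$ with at most one element per round. We identify an action sequence with the profile $\{(t,a_t):a_t\ne\bot\}$.

The public objective $f$ maps profiles to nonnegative reals, with $f(\emptyset)=0$. It is *monotone subadditive* if
$$f(X')\le f(X)\le f(X')+f(X\setminus X')\qquad\text{for all }X'\subseteq X .$$
We write $f(e)$ for $f(\{e\})$.

In a **welfare game**, $OPT$ is the maximum of $f$ over the choices available to the players who arrived. The play $P$ has ratio at most $c$ if $OPT\le c\,f(P)$. In a **cost game**, $OPT$ is the minimum, and the requirement is $f(P)\le c\,OPT$. Throughout, $c\ge1$.

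**Illustrative example.** Each player requests one pair of resources from a private list. Welfare is the largest number of requests that can be served without sharing a resource. This objective is monotone subadditive, but it lacks diminishing returns. The request $\{3,4\}$ adds nothing after $\{2,3\}$, yet it adds one after $\{2,3\}$ and $\{1,2\}$. The game therefore lies outside the resource-sharing model of [5].

### 1.2 Information Model

A *rule* for round $t$ maps each $A\in\mathcal A_t$ to an element of $A$. We compare two ways of choosing rules.

**Full information.** A *scheme* $\sigma$ chooses the rule $\sigma_t(a_1,\dots,a_{t-1};\cdot)$ as an arbitrary deterministic function of the past actions. It is $c$-competitive if its ratio is at most $c$ on every sequence of arrivals.

**Private announcements.** A randomized *mechanism* observes past actions, but not types, and publishes a rule before each round. The whole sequence of announcements must be differentially private (Definition 1).

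Arrivals are *adaptive*: the adversary sees the current announcement and all earlier play before choosing the next type.

### 1.3 Players' Behavior

Each player applies the announced rule to her own type. A rule is *greedy* if it displays a score for each action and selects the available action of highest score. The scores need not estimate the player's own utility. Our performance guarantees assume that players follow the rules. Privacy holds however they behave.

### 1.4 Statement of Main Results

Fix $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/2)$, and put $L=\ln(2nm/\delta\beta)$. All constants in $O(\cdot)$ are absolute.

**Theorem 1.** *Suppose that a welfare or cost game with a monotone subadditive objective has a $c$-competitive deterministic full-information scheme. Then it has an $(\epsilon,\delta)$-differentially private announcement mechanism with the following guarantee. Against every adaptive adversary, players who follow the announcements achieve ratio at most $c\,L^{O(1)}/\epsilon$ with probability at least $1-\beta$.*

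The bound has no additive error and needs no large-market assumption. It does not depend on the range of $f$ or on the number of types.

When types are unrestricted, as in the resource-sharing games of [5], the theorem determines the best private ratio up to the factor $L^{O(1)}/\epsilon$.

**Theorem 2.** *Let the objective be monotone subadditive, and let every nonempty subset of $[m]$ be a type. Let $c^*$ be the best ratio of a deterministic online algorithm that sees each arriving type and dictates the action, and suppose $c^*<\infty$. Then the conclusion of Theorem 1 holds with $c=c^*$ and with greedy rules. Conversely, no mechanism achieves a fixed ratio below $c^*$ with positive probability against every adaptive adversary.*

Appendix A applies these theorems to submodular welfare, all-or-nothing bundles, unrelated machine scheduling and cost sharing. Section 5.2 shows that a loss of $\Omega(\log n/\epsilon)$ can be necessary and that subadditivity cannot be dropped.

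The mechanism maintains a fictitious history and announces what $\sigma$ would announce on it. Two facts make this work. First, a large gap between the $f$-values of two profiles is always witnessed by a counting test with a short description (Section 3.1). Second, a history that passes all such tests can be generated privately and online, even when the tests depend on the history generated so far (Section 4).

### 1.5 Related Work

The closest work is [5]. It obtains ratio $O(\log n\log(nm/\delta)/\epsilon)$ for resource sharing, which is better than our general bound in that special case.

Hsu et al. [15] introduced the billboard approach to private allocation and obtained near-optimal welfare under large supply. Yang et al. [21] study private online allocation with additive rewards and budgets, with asymptotic guarantees. Dinitz et al. [8] privately coordinate matchings with logarithmic capacities. These mechanisms use the prices or saturation counts of their particular problems.

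Generic reductions from private to non-private online computation are known for mistake-bounded prediction [16], clustering [7] and monotone statistics of a stream [13]. The clustering reduction also feeds a private stream to a non-private algorithm. In our setting, the data are the players' responses to that algorithm, and the objective is an arbitrary monotone subadditive function. We know of no earlier reduction for this class.

Our main external tool is the offline relative-error query release theorem of Ghazi et al. [12]. Lemma 1 adapts the rank argument of Lovász and Saks [20]; its case $k=1$ is Yannakakis's separation of cliques from independent sets [22]. Lemma 2 uses uniform supporting prices, as in Dobzinski [9].

We also use the dyadic blocks of private counters [6, 10], Lepski's method of intersecting confidence intervals [19], and privacy amplification by sampling [17]. Synthetic actions are chosen as in Blackwell approachability [4]. Steering a fictitious trajectory beside the real one recalls the "control with a guide" of Krasovskii and Subbotin [18].

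## 2 Privacy-preserving synthetic histories

We use the privacy notion of [5]. Here a *strategy* maps the announcements seen so far to an element of $[m]\cup\{\bot\}$.

**Definition 1.** A mechanism is $(\epsilon,\delta)$-differentially private if, for any two lists of strategies that differ in one round, the laws $\mathbb P,\mathbb P'$ of the announcement sequence satisfy $\mathbb P(\mathcal E)\le \mathrm e^\epsilon\,\mathbb P'(\mathcal E)+\delta$ for every event $\mathcal E$.

Our mechanism accesses its data only through *releases*. A release is a differentially private algorithm, run once on the records of a predetermined set of past rounds. Its parameters may depend on earlier releases. The *public history* is the list of the outputs of all releases so far.

**Definition 2.** A *test system* is a finite set of tests $g$ with lengths $\kappa(g)\ge1$ such that $\sum_g\mathrm e^{-\kappa(g)}\le1$. At the start of round $t$, the public history determines a nonempty *legal set* $\Lambda_t\subseteq[m]\cup\{\bot\}$ and, for each test, a function $g_t:[m]\cup\{\bot\}\to\{0,1\}$. A *simulator* then outputs $y_t\in\Lambda_t$ and afterwards receives a record $x_t\in\Lambda_t$. The real and synthetic counts of $g$ are
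$$R(g)=\sum_t g_t(x_t),\qquad S(g)=\sum_t g_t(y_t).$$

**Theorem 3.** *There is $K=L^{O(1)}$ such that every test system has a simulator with the following properties.*

1. *Each $y_t$ is a function of the public history. The privacy parameters of the simulator's releases that read any one round sum to at most $(1/2,\delta)$.*
2. *For adaptively chosen records, with probability at least $1-\beta/3$, all tests satisfy*
$$R(g)\le3S(g)+K\kappa(g),\qquad S(g)\le3R(g)+K\kappa(g).$$

The linear dependence on $\kappa(g)$ is essential, because we will use tests of length comparable to $n$. The simulator is given in Section 4 and analyzed in Appendix B.

## 3 Welfare Games

Sections 3.1 and 3.2 apply to both kinds of game. We write $u\lesssim v$ for $u\le L^{O(1)}v$.

### 3.1 Tests for subadditive objectives

We begin with a small family of sets that separates disjoint pairs.

**Lemma 1.** *Let $\mathcal X,\mathcal U$ be families of subsets of $E$ with $|X\cap U|\le k$ for all $X\in\mathcal X$ and $U\in\mathcal U$. There is a family of at most $\exp(k\log_2^2(M+1))$ sets such that, for every disjoint pair $(X,U)\in\mathcal X\times\mathcal U$, some member $D$ has $X\subseteq D$ and $D\cap U=\emptyset$.*

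*Proof.* Consider the matrix $\mathbf A[X,U]=\mathbf 1[X\cap U=\emptyset]$. By inclusion–exclusion,
$$\mathbf A[X,U]=\sum_{I\subseteq E,\ |I|\le k}(-1)^{|I|}\,\mathbf 1[I\subseteq X]\,\mathbf 1[I\subseteq U],$$
so its rank is at most $(M+1)^k$. It suffices to show that the disjoint pairs in any submatrix of rank $r\ge1$ can be separated by at most $(M+1)^{\log_2r}$ sets. We use induction on $r$. A submatrix of rank zero has no disjoint pairs.

For $e\in E$, list first the rows that contain $e$ and the columns that contain $e$. The submatrix becomes
$$\begin{pmatrix}0&\mathbf B_e\\ \mathbf C_e&*\end{pmatrix},$$
so $\operatorname{rank}\mathbf B_e+\operatorname{rank}\mathbf C_e\le r$. Take the set $D=\{e:\operatorname{rank}\mathbf B_e>r/2\}$. For each $e\notin D$, recurse on the rows containing $e$. For each $e\in D$, recurse on the columns containing $e$. All $M$ of these submatrices have rank at most $r/2$.

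A pair not separated by $D$ has an element in $X\setminus D$ or in $U\cap D$, so it lies in one of these submatrices. Thus one set suffices when $r=1$. When $r\ge2$, the number of sets is at most $1+M(M+1)^{\log_2r-1}\le(M+1)^{\log_2r}$. ∎

Call $\lambda>0$ a *price* if $\lambda=2^{-j}f(e)$ for some $e\in E$ and $1\le j\le h$. Let $\mathcal X_\lambda$ consist of the profiles $X$ such that $f(X')\ge\lambda|X'|$ for all $X'\subseteq X$. For $0\le k\le n$, let $\mathcal U_{\lambda,k}$ consist of the subsets of $E$ that meet every member of $\mathcal X_\lambda$ in at most $k$ elements.

Lemma 1 gives a separating family $\mathcal D_{\lambda,k}$ for this pair of families. Let $\mathcal D$ be the disjoint union of all the $\mathcal D_{\lambda,k}$. Give each $D\in\mathcal D_{\lambda,k}$ the length
$$\kappa(D)=k\log_2^2(M+1)+\ln\big(2Mh(n+1)\big)=O\big((k+1)L^2\big).$$
Then $\kappa(D)\ge1$ and $\sum_{D\in\mathcal D}\mathrm e^{-\kappa(D)}\le1/2$.

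For $U\subseteq E$, let $f^*(U)$ be the largest value of a profile contained in $U$. If $U$ is itself a profile, then $f^*(U)=f(U)$.

**Lemma 2.** *Let $X$ be a profile, let $U\subseteq E$, and let $H\ge1$. Suppose that $|X\cap D|\le H\kappa(D)$ for every $D\in\mathcal D$ disjoint from $U$. Then*
$$f(X)\le O(HL^3)\Big(f^*(U)+\max_{e\in X}f(e)\Big).$$

*Proof.* We may assume $f(X)>0$, so that $v=\max_{e\in X}f(e)>0$. Let
$$\varphi(\lambda)=\max_{X'\subseteq X}\big(f(X')-\lambda|X'|\big),$$
and let $X_\lambda$ attain the maximum. For $X'\subseteq X_\lambda$, subadditivity and optimality give
$$f(X')\ge f(X_\lambda)-f(X_\lambda\setminus X')\ge\lambda|X'|,$$
so $X_\lambda\in\mathcal X_\lambda$. We also have $\varphi(v)=0$, $\varphi(v/n)\ge f(X)-v$, and $\varphi(\lambda)-\varphi(2\lambda)\le\lambda|X_\lambda|$. Hence
$$f(X)\le v+\sum_{\lambda\in\{v/2,\,v/4,\,\dots,\,v/n\}}\lambda|X_\lambda|. \tag{1}$$

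Fix one of these $h$ prices. Every $X'\in\mathcal X_\lambda$ satisfies $\lambda|X'\cap U|\le f(X'\cap U)\le f^*(U)$. Thus $U\in\mathcal U_{\lambda,k}$ for $k=\min\{n,\lfloor f^*(U)/\lambda\rfloor\}$.

The profile $X_\lambda\setminus U$ belongs to $\mathcal X_\lambda$ and is disjoint from $U$. So some $D\in\mathcal D_{\lambda,k}$ contains it and misses $U$. The hypothesis gives $|X_\lambda|\le k+H\kappa(D)$, and therefore $\lambda|X_\lambda|\le O(HL^2)(f^*(U)+v)$. Substituting into (1) proves the lemma. ∎

### 3.2 The announcement mechanism

Given the synthetic history $y_1,\dots,y_{t-1}$, the mechanism announces the rule $d_t=\sigma_t(y_1,\dots,y_{t-1};\cdot)$. Define
$$\Gamma_t(a)=\{(t,o): o\in A\text{ for some }A\in\mathcal A_t\text{ with }d_t(A)=a\},\qquad\Gamma_t(\bot)=\emptyset .$$
These are the alternatives that a player who chose $a$ might have had. Call $a$ *possible* if $\Gamma_t(a)\ne\emptyset$.

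**Legal actions.** We must keep the simulator from inventing an action far larger than any real one. The *size* of a possible action is
$$\mu_t(a)=\begin{cases}f((t,a))&\text{in a welfare game,}\\ \min_{e\in\Gamma_t(a)}f(e)&\text{in a cost game.}\end{cases}$$
A positive size $\mu$ has *scale* $\lceil\log_2\mu\rceil$. At most $M$ scales can occur, and they are known in advance.

We keep one binary-tree counter per scale [6, 10]. These counters use Laplace releases of the histograms of dyadic blocks, with total privacy cost $(1/2,0)$ per round. With probability at least $1-\beta/3$, all of them have error at most $\nu=O(L^2)$ at all times [5, Section 4].

The *cap* $C_t$ is the largest $2^j$ such that counter $j$ has displayed more than $\nu$ before round $t$. It is $0$ if there is no such $j$. The legal set $\Lambda_t$ consists of $\bot$ and the possible actions of size at most $C_t$.

**Tests.** There are three kinds, all of which vanish on $\bot$.

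- **(I)** For $D\in\mathcal D$, let $g_t(a)=\mathbf 1[(t,a)\in D]$, with length $\kappa(D)+1$.
- **(II)** For $D\in\mathcal D$, let $g_t(a)=\mathbf 1[\Gamma_t(a)\cap D\ne\emptyset]$, with length $\kappa(D)+1$.
- **(III)** For $\mathcal S\subseteq\mathcal D$ and each set of the form $W=\{e:f(e)>v\}$, let $g_t(a)=\mathbf 1[\emptyset\ne\Gamma_t(a)\subseteq W\cup\bigcup\mathcal S]$. Its length is $\kappa(\mathcal S)+\ln(4(M+1))$, where $\kappa(\mathcal S)=\sum_{D\in\mathcal S}\kappa(D)$.

There are at most $M+1$ sets $W$, and $\sum_{\mathcal S}\mathrm e^{-\kappa(\mathcal S)}=\prod_D(1+\mathrm e^{-\kappa(D)})\le\sqrt{\mathrm e}$. Hence $\sum_g\mathrm e^{-\kappa(g)}\le1/\mathrm e+\sqrt{\mathrm e}/4<1$, as Definition 2 requires. Tests of kind (III) are used only for cost games.

> **Algorithm 1: round $t$ of the mechanism**
>
> 1. Announce $d_t$, and obtain $y_t\in\Lambda_t$ from the simulator.
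> 2. Observe $a_t$. Toss a secret coin $\xi_t$ that equals $1$ with probability $p=\epsilon/2$.
> 3. If $\xi_t=1$ and $a_t$ is possible and has positive size, increment the counter of its scale.
> 4. Give the simulator $x_t=a_t$ if $\xi_t=1$ and $a_t\in\Lambda_t$. Otherwise give it $x_t=\bot$.

**Lemma 3.** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

*Proof.* The announcements are functions of the public history. Fix a round $i$, and fix the strategies and coins of all other rounds. Let $\mathbb P_0$ be the law of the public history given $\xi_i=0$; it does not depend on the strategy in round $i$. Let $\mathbb P_1$ and $\mathbb P_1'$ be its laws given $\xi_i=1$ under two strategies for round $i$.

Given the history, the records of every other round are the same in all three experiments. So a release that does not read round $i$ has the same conditional law in all three. The remaining releases have total cost at most $(1,\delta)$. By adaptive composition, the three laws are pairwise $(1,\delta)$-indistinguishable.

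Put $\mathbb P'=(1-p)\mathbb P_0+p\mathbb P_1'$. On any event,
$$(1-p)\mathbb P_0+p\mathbb P_1\le(1-p)\mathbb P_0+p\,\mathrm e\min\{\mathbb P_0,\mathbb P_1'\}+\delta\le\big(1+p(\mathrm e-1)\big)\mathbb P'+\delta\le\mathrm e^\epsilon\,\mathbb P'+\delta .$$
Averaging over the other coins finishes the proof. ∎

From now on the players follow the rules, so every real action other than $\bot$ is possible. We use the following notation.

- $P$ is the real profile, $Y$ is the synthetic profile, and $O=\{(t,o_t)\}$ is an optimal profile. Note that $(t,o_t)\in\Gamma_t(a_t)$.
- The nonempty rounds are split into $Q$, where $a_t$ is legal, and $N$, where it is not. Subscripts restrict a profile to a set of rounds.
- $\mu^*$ is the largest size of a real action, or $0$ if nobody arrives.

**Lemma 4.** *With probability at least $1-\beta$, all of the following hold.*

- *(a) If $g_t(a_t)=0$ for all $t$, then $S(g)\lesssim\kappa(g)$.*
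- *(b) If $S(g)=0$, then $\sum_{t\in Q}g_t(a_t)\lesssim\kappa(g)/\epsilon$.*
- *(c) Every synthetic action other than $\bot$ has size at most $2\mu^*$.*
- *(d) At most $O(L^3/\epsilon)$ rounds $t\in N$ have $\mu_t(a_t)>\mu^*/n^2$.*

*Proof.* Assume that the simulator and the counters are accurate. This fails with probability at most $2\beta/3$.

In (a) we have $R(g)=0$, so Theorem 3 applies. A counter that displays more than $\nu$ has been incremented by a real action, which gives (c).

Now let $\chi_t\in\{0,1\}$ be any variables such that $\chi_t$ is determined before $\xi_t$ is tossed. Since $\mathbb E\,\mathrm e^{p/2-\xi_t}\le1$, we have $\mathbb E\exp\sum_t(p/2-\xi_t)\chi_t\le1$. By Markov's inequality, except with probability $\gamma$,
$$\sum_t\chi_t\le\frac4\epsilon\Big(\sum_t\xi_t\chi_t+\ln\frac1\gamma\Big). \tag{2}$$

For each test, apply (2) with $\chi_t=\mathbf 1[t\in Q]\,g_t(a_t)$ and $\gamma=\beta\mathrm e^{-\kappa(g)}/6$. Here $\sum_t\xi_t\chi_t=R(g)$, which is at most $K\kappa(g)$ when $S(g)=0$. This proves (b).

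For each scale $j$, apply (2) with $\gamma=\beta/(6M)$ to the indicator that $t\in N$ and $a_t$ has scale $j$. Once counter $j$ has been incremented more than $2\nu$ times, that scale stays legal. So $\sum_t\xi_t\chi_t\le2\nu+1$, and $N$ contains $O(L^2/\epsilon)$ rounds of each scale. Sizes in $(\mu^*/n^2,\mu^*]$ occupy at most $2h+1$ scales, which proves (d).

Together, these uses of (2) fail with probability at most $\beta/3$. ∎

The competitiveness of $\sigma$ enters only through the next observation.

**Observation 1.** *Let $z$ be either $(y_1,\dots,y_n)$ or $(y_1,\dots,y_{t-1},a_t,\bot,\dots,\bot)$ for some $t$. Let $X$ consist of one element of $\Gamma_s(z_s)$ for each $s$ with $z_s\neq\bot$. Then $f(X)\le c\,f(z)$ in a welfare game, and $f(z)\le c\,f(X)$ in a cost game.*

*Proof.* For each such $s$, choose a type that contains the action selected by $X$ and on which $d_s$ returns $z_s$. Leave the other rounds empty. By induction on the round, $\sigma$ plays exactly $z$ on this sequence of arrivals. The profile $X$ is feasible for the same sequence. ∎

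### 3.3 The welfare guarantee

*Proof of Theorem 1 for welfare games.* Privacy is Lemma 3. Assume the conclusions of Lemma 4, and note that $\mu^*\le f(P)$.

**The synthetic play.** If $D\cap P=\emptyset$, the test of kind (I) for $D$ vanishes on every real action. By (a), $|Y\cap D|\lesssim\kappa(D)$. By (c), each element of $Y$ has value at most $2f(P)$. Lemma 2 with $U=P$ gives
$$f(Y)\lesssim f(P).$$
For every nonempty round $t$, Observation 1 and monotonicity now give
$$f((t,o_t))\le c\big(f(Y_{<t})+f((t,a_t))\big)\lesssim c\,f(P). \tag{3}$$

**Rounds in $Q$.** Put $U=\bigcup_t\Gamma_t(y_t)$. Observation 1 and monotonicity give $f^*(U)\le c\,f(Y)$.

If $D\cap U=\emptyset$, the test of kind (II) for $D$ has $S(g)=0$. The same test has $g_t(a_t)=1$ whenever $(t,o_t)\in D$. By (b), $|O_Q\cap D|\lesssim\kappa(D)/\epsilon$. Lemma 2 and (3) give
$$f(O_Q)\lesssim c\,f(P)/\epsilon .$$

**Rounds in $N$.** The cap never decreases. So for $t\in N$, all earlier synthetic actions have size below $\mu_t(a_t)$. The first inequality in (3) then gives $f((t,o_t))\le cn\,\mu_t(a_t)$.

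The rounds of $N$ with size at most $\mu^*/n^2$ therefore contribute at most $c\mu^*$ in total. By (d) and (3), the other rounds of $N$ contribute $\lesssim c\,f(P)/\epsilon$.

By subadditivity, $OPT\le f(O_Q)+f(O_N)\lesssim c\,f(P)/\epsilon$. ∎

### 3.4 Greedy players

*Proof of Theorem 2, given Theorem 1.* We turn an optimal deterministic online algorithm into a scheme with greedy rules. In the algorithm's current state, set $B_1=[m]$. For $j=1,\dots,m$, let $b_j$ be the reply it would give to the type $B_j$, and set $B_{j+1}=B_j\setminus\{b_j\}$. Display scores that decrease along $b_1,\dots,b_m$.

If a greedy player chooses $b_j$, her type is contained in $B_j$. Advance the algorithm with the type $B_j$, on which it also chooses $b_j$. Pass empty rounds to the algorithm unchanged. Its state is then a function of past actions alone.

Enlarging types can only improve the optimum, in both welfare and cost games. So this scheme is $c^*$-competitive. Algorithm 1 announces only rules of the scheme, and these are greedy.

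The converse is the argument of Ben-David et al. [3]. The contest between the adversary and an online algorithm is a finite game of perfect information. If no deterministic algorithm guarantees a given ratio, the adversary has a strategy that defeats every sequence of replies. That strategy defeats every mechanism with probability one. ∎

## 4 A Private Simulator with Low Error for Short Tests

Without privacy, one could keep exponential weights on the tests and choose each $y_t$ so that the weighted discrepancy does not grow. With privacy, real counts become available only for whole blocks of rounds, and they are least accurate for tests of small weight.

Our simulator estimates each block with accuracy tailored to the weights at the start of that block. It updates the weights more cautiously after larger blocks. As a result, the errors add across the levels of the dyadic tree instead of multiplying.

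Put $\zeta=1/(4h+2)$. Let $R_J(g)$ and $S_J(g)$ be the counts restricted to a block $J$ of rounds.

**Lemma 5.** *There is $B=L^{O(1)}$, with $B\ge1$, such that the following holds. For every completed block $J$ and every public distribution $w$ on the tests, some $(\frac1{2h},\frac\delta h)$-private release gives estimates $\hat R(g)$ that, with probability at least $1-\frac\beta{3n}$, satisfy*
$$|\hat R(g)-R_J(g)|\le\tfrac\zeta4R_J(g)+\min\{R_J(g),B\}+B\,b(g)\qquad\text{for all }g,$$
*for some function $b\ge0$ with $\mathbb E_{g\sim w}\,\mathrm e^{b(g)}\le1+1/n$.*

A *signed test* is a pair $(g,s)$ with $s\in\{-1,1\}$. Define two functions of signed tests,
$$Z_J=s\,\big(R_J(g)-S_J(g)\big),\qquad V_J=R_J(g)+S_J(g),$$
and put $T=8B/\zeta$.

> **Algorithm 2: $\mathrm{Sim}(J,w)$, for a dyadic block $J$ of length $2^j$ and a distribution $w$ on signed tests**
>
> If $J=\{t\}$, output the first $y_t\in\Lambda_t$ that maximizes $\mathbb E_{(g,s)\sim w}[s\,g_t(y_t)]$, and receive $x_t$.
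>
> Otherwise, let $J_1,J_2$ be the halves of $J$.
>
> 1. Run $\mathrm{Sim}(J_1,w)$.
> 2. Apply Lemma 5 to $J_1$, using the marginal of $w$ on tests.
> 3. Let $G=Z_{J_1}-2j\zeta V_{J_1}$. Compute $\hat G$ by substituting $\hat R$ for $R_{J_1}$ in this expression.
> 4. Run $\mathrm{Sim}(J_2,w')$, where $w'\propto w\cdot\exp\big(\hat G/(2jT)\big)$.

The simulator of Theorem 3 is $\mathrm{Sim}([n],w_0)$ with $w_0(g,s)\propto\mathrm e^{-\kappa(g)}$. Appendix B proves Lemma 5 and Theorem 3.

## 5 Extensions

### 5.1 Cost games

For a cost game, we must show that the synthetic history can be explained by types that have a cheap solution. Assume the conclusions of Lemma 4. Since $(t,o_t)\in\Gamma_t(a_t)$, we have $\mu^*\le OPT$.

**Lemma 6.** *There is a profile $\tilde O$, consisting of one element of $\Gamma_t(y_t)$ for each $t$ with $y_t\ne\bot$, such that $f(\tilde O)\lesssim OPT$.*

*Proof.* In this proof, counts and sums over $t$ range over the rounds with $y_t\neq\bot$. Let $W=\{e:f(e)>2\,OPT\}$ and $\Gamma'_t=\Gamma_t(y_t)\setminus W$. Each $\Gamma'_t$ is nonempty by (c).

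Let $\mathcal D_O$ consist of the members of $\mathcal D$ disjoint from $O$. By Lemma 2 with $U=O$, it suffices to choose $\tilde O$ from the sets $\Gamma'_t$ so that $|\tilde O\cap D|\lesssim\kappa(D)$ for all $D\in\mathcal D_O$. We may assume that $\mathcal D_O$ is nonempty.

For $\mathcal S\subseteq\mathcal D_O$, the test of kind (III) for $(\mathcal S,W)$ vanishes on every real action, because $O$ avoids $W\cup\bigcup\mathcal S$. By (a), there is $H=L^{O(1)}$ such that
$$\#\Big\{t:\Gamma'_t\subseteq\bigcup\mathcal S\Big\}\le H\big(\kappa(\mathcal S)+1\big)\qquad\text{for all }\mathcal S\subseteq\mathcal D_O. \tag{4}$$

Take any weights $\rho_D\ge0$ on $\mathcal D_O$ with $\sum_D\rho_D\kappa(D)=1$. Put
$$\rho(e)=\sum_{D\ni e}\rho_D\le1,\qquad\pi_t=\min_{e\in\Gamma'_t}\rho(e),\qquad r=\ln(4M).$$

Fix $\eta\in(0,1]$. Form $\mathcal S$ by including each $D$ independently with probability $\min\{1,r\rho_D/\eta\}$. An element with $\rho(e)\ge\eta$ is left uncovered with probability at most $1/(4M)$. Also, $\kappa(\mathcal S)>2r/\eta$ with probability at most $1/2$. So some $\mathcal S$ covers all these elements and has $\kappa(\mathcal S)\le2r/\eta$.

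By (4), $\#\{t:\pi_t\ge\eta\}\le3Hr/\eta$. Integrating over $\eta$, and using the trivial bound $n$ for $\eta<1/n$, gives
$$\sum_t\pi_t\le1+3Hr\ln n=:H'.$$
This holds for every choice of $\rho$. By the minimax theorem, there are distributions $q_t$ on $\Gamma'_t$ with $\sum_tq_t(D)\le H'\kappa(D)$ for all $D\in\mathcal D_O$.

Draw the elements of $\tilde O$ independently from the $q_t$. Then $\mathbb E\exp|\tilde O\cap D|\le\exp(2H'\kappa(D))$. So $|\tilde O\cap D|$ exceeds $(2H'+1)\kappa(D)$ with probability at most $\mathrm e^{-\kappa(D)}$. These probabilities sum to at most $1/2$, so a suitable $\tilde O$ exists. ∎

*Proof of Theorem 1 for cost games.* Privacy is Lemma 3. Observation 1 and Lemma 6 give
$$f(Y)\le c\,f(\tilde O)\lesssim c\,OPT,\qquad f((t,a_t))\le c\big(f(\tilde O_{<t})+f((t,o_t))\big)\lesssim c\,OPT \tag{5}$$
for every nonempty round $t$.

If $D\cap Y=\emptyset$, the test of kind (I) for $D$ has $S(g)=0$. By (b), $|P_Q\cap D|\lesssim\kappa(D)/\epsilon$. Lemma 2 with $U=Y$, together with (5), gives $f(P_Q)\lesssim c\,OPT/\epsilon$.

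For $t\in N$, all earlier synthetic actions have size below $\mu_t(a_t)$. Applying Observation 1 with the cheapest element of each $\Gamma_s(z_s)$ gives $f((t,a_t))\le cn\,\mu_t(a_t)$. The rounds of $N$ with size at most $\mu^*/n^2$ thus cost at most $c\,OPT$ in total. By (d) and (5), the others cost $\lesssim c\,OPT/\epsilon$.

By subadditivity, $f(P)\lesssim c\,OPT/\epsilon$. ∎

### 5.2 Lower bounds

Consider resource sharing with unit capacities: types are unrestricted, and $f$ counts the distinct actions chosen. Here $c^*\le2$ [11].

**Proposition 1.** *Let $1\le k\le n$ satisfy $\mathrm e^{\epsilon k}(k^2/m+k\delta)\le1/2$. In this game, every $(\epsilon,\delta)$-private mechanism has ratio at least $k$ with probability at least $1/2$ against some adaptive adversary.*

For example, when $m=n$ is large, $\delta\le1/n$ and $\epsilon\ge n^{-1/8}$, one may take $k=\lfloor\ln n/(4\epsilon)\rfloor$.

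*Proof.* Apply the construction of Section 3.4 to each announced rule $d_t$. This gives an order $b_1,\dots,b_m$ with $d_t(\{b_j,\dots,b_m\})=b_j$ for all $j$. Let $\mathcal E_a$ be the event that $a$ is among the last $k$ actions of this order in one of the first $k$ rounds.

When all rounds are empty, $\sum_a\mathbb P(\mathcal E_a)\le k^2$. Fix an action $a$ with $\mathbb P(\mathcal E_a)\le k^2/m$ in that experiment.

In each of the first $k$ rounds, the adversary presents the suffix of the order that starts at $a$. It leaves the later rounds empty. The mechanism then observes $a$ in all $k$ rounds. By group privacy, $\mathcal E_a$ now has probability at most $\mathrm e^{\epsilon k}(k^2/m+k\delta)\le1/2$. Outside this event, each player has more than $k$ available actions. So $OPT=k$, while the welfare is $1$. ∎

**Proposition 2.** *There is a welfare game with a monotone objective in which a deterministic full-information scheme is optimal, but every $(\epsilon,\delta)$-private mechanism has expected welfare at most $(\mathrm e^\epsilon/m+\delta)\,OPT$ on some sequence with $OPT=n/2$.*

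*Proof.* Odd rounds have singleton types, and even rounds have the type $[m]$. Let $f$ count the indices $j$ with $a_{2j-1}=a_{2j}\ne\bot$. Copying the preceding action, whenever there is one, is optimal.

Fill every round, choosing the odd types independently and uniformly. The action $a_{2j}$ is a function of the announcement. Fix the other types. By privacy,
$$\mathbb P(a_{2j}=a\text{ when }a_{2j-1}=a)\le\mathrm e^\epsilon\,\mathbb P(a_{2j}=a\text{ when }a_{2j-1}=\bot)+\delta .$$
Averaging over $a$ and summing over $j$ proves the claim. ∎

## 6 Discussion and Open Problems

For monotone subadditive objectives and adaptive arrivals, designing private announcements reduces to designing a deterministic scheme with no privacy constraint, at a loss of $L^{O(1)}/\epsilon$. Several questions remain.

The exponent of $L$ in our bound is large, while the lower bound is a single logarithm. Our mechanism also handles a very large family of tests. It would be useful to identify objectives and schemes for which the reduction runs in polynomial time.

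The synthetic history depends on the scheme's own rules, which is why Observation 1 needs a guarantee on every sequence of arrivals. We do not know whether randomized schemes that are competitive only against oblivious arrivals can be matched.

Finally, our players follow the announcements. Extending the result to players who best respond to their own beliefs, a direction raised in [5], remains open.

## Appendix A: Other games

Each objective below is monotone subadditive. Each private ratio holds with probability $1-\beta$ for players who follow the announcements, and $m$ counts the actions as described.

**Submodular welfare.** For a monotone submodular function on $E$, taking the largest marginal value gives $c^*\le2$ [11]. Theorem 2 gives private ratio $L^{O(1)}/\epsilon$.

**All-or-nothing bundles.** An action is a nonempty bundle of at most $k$ resources. Welfare is the largest number of pairwise disjoint chosen bundles.

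Consider the algorithm that maintains a disjoint family $I$ and extends it whenever the arriving player can. In an optimal disjoint family, at most $|I|$ bundles belong to players who extended $I$. Every other bundle meets $\bigcup I$, so there are at most $k|I|$ of those. Thus $c^*\le k+1$, and Theorem 2 gives private ratio $kL^{O(1)}/\epsilon$.

**Unrelated machine scheduling.** An action is a pair (machine, job size), with sizes from a finite public list. The cost is the makespan. Aspnes et al. [2] give $c^*=O(\log 2m)$, so Theorem 2 gives private ratio $L^{O(1)}/\epsilon$. For comparison, the bound in [5], for players who respond to displayed loads, has a factor equal to the number of machines and an additive term that grows at least linearly in $n$.

**Cost sharing.** Each player must choose a set containing her element, which comes from a public universe. The cost is the total price of the distinct sets chosen. Let an action be a pair (element, set), so that actions reveal types to the mechanism. The deterministic online set cover algorithm of Alon et al. [1] is then an $O(\log^2 2m)$-competitive scheme. Theorem 1 gives private ratio $L^{O(1)}/\epsilon$.

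## Appendix B: Analysis of the Private Simulator

We use two published results.

**Relative-error release** [12, Theorem 3.1]. Let $x$ be the histogram of $n$ records from a domain of size $d$, and let $\mathcal F\subseteq\{0,1\}^d$. Let $\epsilon'\in(0,1]$, $\delta',\beta'\in(0,1)$ and $\zeta'\in(0,1/2)$. There is an algorithm, $(\epsilon',\delta')$-private under replacement of one record, whose output $\hat x$ satisfies, with probability at least $1-\beta'$,
$$|\langle g,\hat x\rangle-\langle g,x\rangle|\le\zeta'\langle g,x\rangle+\tilde O\!\left(\frac{(\log n\,\log\frac1{\delta'})^{3/2}\sqrt{\log d}}{\zeta'\epsilon'}\,\log\frac{|\mathcal F|}{\beta'}\right)\quad\text{for all }g\in\mathcal F .$$
Here $\tilde O$ hides a fixed power of the logarithm of its argument.

**Nets** [14]. For every finitely supported distribution on $\mathbb R^d$ and every $\eta\in(0,1/2)$, some set of $O(\frac d\eta\log\frac d\eta)$ support points meets every open halfspace of probability greater than $\eta$.

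*Proof of Lemma 5.* Use the records $(t,x_t)$ for $t\in J$ and $(t,\bot)$ for $t\notin J$, so that $d=n(m+1)$. View each test as a vector in $\{0,1\}^d$ that is zero outside $J$. These vectors are public, and $R_J(g)=\langle g,x\rangle$.

For each $u\in\{1,2,4,\dots,n\}$, take a net $\mathcal F_u$ for $w$ with $\eta_u=\mathrm e^{-2u}/(2n)$. Then $\log|\mathcal F_u|=O(u+L)$. Run the relative-error release on $\mathcal F_u$ with
$$\zeta'=\frac\zeta{16},\qquad\epsilon'=\frac1{2h(h+1)},\qquad\delta'=\frac\delta{h(h+1)},\qquad\beta'=\frac\beta{3n(h+1)},$$
and call its output $\hat x^u$. Since $u\le n$, its additive error is at most $\alpha u$ for some $\alpha=L^{O(1)}$ with $\alpha\ge1$. The $h+1$ runs together have the stated privacy cost and failure probability. Assume that they all succeed.

Define the closed, possibly empty, intervals
$$I_u(g)=\{r\in[0,n]:|\langle g,\hat x^u\rangle-r|\le\zeta'r+\alpha u\},\qquad I_{2n}(g)=[0,n].$$
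Any two points $r,r'\in I_u(g)$ satisfy
$$|r'-r|\le4\zeta'r+4\alpha u=\tfrac\zeta4r+4\alpha u. \tag{6}$$
The sets $\bigcap_{u'\ge u}I_{u'}(g)$ are nested. Let $\hat R(g)$ be the least point of the smallest nonempty one. This is a function of the released vectors.

For $u\le n$, the tests with $R_J(g)\notin I_u(g)$ lie in one of the two sets
$$\{g:\langle g,\hat x^u-(1+\zeta')x\rangle>\alpha u\},\qquad\{g:\langle g,(1-\zeta')x-\hat x^u\rangle>\alpha u\}.$$
Each is empty or an open halfspace, and neither meets $\mathcal F_u$. So these tests have total weight at most $2\eta_u=\mathrm e^{-2u}/n$.

Let $u(g)$ be the least $u$ such that $R_J(g)\in I_{u'}(g)$ for all $u'\ge u$. Put $b(g)=0$ if $u(g)=1$, and $b(g)=u(g)/2$ otherwise. If $b(g)=u>0$, then $R_J(g)\notin I_u(g)$. Therefore
$$\mathbb E_w\,\mathrm e^{b(g)}\le1+\sum_u\mathrm e^{u}\,\mathrm e^{-2u}/n\le1+1/n .$$

Both $\hat R(g)$ and $R_J(g)$ lie in $I_{u(g)}(g)$. Set $B=8\alpha$. If $u(g)>1$, then (6) bounds the error by $\frac\zeta4R_J(g)+B\,b(g)$.

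If $u(g)=1$, then $R_J(g)$ lies in every interval, so $0\le\hat R(g)\le R_J(g)$. The error is then at most $R_J(g)$, and by (6) it is also at most $\frac\zeta4R_J(g)+B$. The stated bound follows in both cases. ∎

*Proof of Theorem 3.* Each round lies in at most $h$ left halves, and all weights are computed from the public history. This proves part 1.

Lemma 5 is used $n-1$ times, each time on records that are already fixed. With probability at least $1-\beta/3$, every use succeeds. Fix such an outcome.

For a function $F$ of signed tests and $\tau>0$, put
$$\Phi^w_\tau(F)=\tau\ln\mathbb E_w\exp(F/\tau).$$
Hölder's inequality gives
$$\Phi^w_{\tau+\tau'}(F+F')\le\Phi^w_\tau(F)+\Phi^w_{\tau'}(F'). \tag{7}$$
Taking $F'=0$ shows that $\Phi^w_\tau(F)$ is nonincreasing in $\tau$. We will also use the inequality $\exp(q-q^2)\le1+q$ for $|q|\le1/2$.

We claim that every call $\mathrm{Sim}(J,w)$ with $|J|=2^j$ satisfies
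$$\Phi^w_{(2j+1)T}\big(Z_J-(2j+1)\zeta V_J\big)\le r_j:=\frac{4T(2^j-1)}n. \tag{8}$$

**Base case.** Let $J=\{t\}$. Since $x_t$ is legal, the choice of $y_t$ gives $\mathbb E_wZ_J\le0$. Also $Z_J^2\le V_J$, $|Z_J|\le1$ and $\zeta\ge1/T$. Hence
$$\exp\frac{Z_J-\zeta V_J}T\le\exp\Big(\frac{Z_J}T-\frac{Z_J^2}{T^2}\Big)\le1+\frac{Z_J}T .$$
Taking expectations proves (8) for $j=0$.

**The error of one update.** Let $j\ge1$, and write $V=V_{J_1}$ and $\Delta=\hat G-G$. Since $\Delta=(s-2j\zeta)(\hat R-R_{J_1})$ and $R_{J_1}\le V$, Lemma 5 gives
$$|\Delta|\le\tfrac\zeta2V+2\min\{V,B\}+2Bb .$$
Let $\Delta_0$ be $\Delta$ clipped to the interval $[-2\min\{V,B\},\,2\min\{V,B\}]$, and put $q=\Delta_0/T$. Since $T=8B/\zeta$, we have $|q|\le1/2$ and $q^2\le4BV/T^2=\zeta V/(2T)$. For either sign,
$$\exp\frac{\pm\Delta-\zeta V}T\le\exp(\pm q-q^2+b)\le(1\pm q)\,\mathrm e^b\le1\pm q+2(\mathrm e^b-1).$$
Take expectations, use $\ln x\le x-1$, and add the bounds for the two signs. The terms $\pm\mathbb E_wq$ cancel, which leaves
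$$\Phi^w_T(\Delta-\zeta V)+\Phi^w_T(-\Delta-\zeta V)\le4T/n. \tag{9}$$

**Induction step.** Put $F_i=Z_{J_i}-(2j-1)\zeta V_{J_i}$ for $i=1,2$. By induction,
$$\Phi^w_{(2j-1)T}(F_1)\le r_{j-1},\qquad\Phi^{w'}_{(2j-1)T}(F_2)\le r_{j-1}.$$
We have $\hat G=F_1+(\Delta-\zeta V)$. The definition of $w'$, followed by (7) and monotonicity in $\tau$, gives
$$\Phi^w_{2jT}(\hat G+F_2)=\Phi^w_{2jT}(\hat G)+\Phi^{w'}_{2jT}(F_2)\le2r_{j-1}+\Phi^w_T(\Delta-\zeta V).$$
Pointwise,
$$Z_J-(2j+1)\zeta V_J\le F_1-2\zeta V+F_2=(\hat G+F_2)+(-\Delta-\zeta V).$$
A second use of (7), together with (9), bounds the left side of (8) by $2r_{j-1}+4T/n=r_j$. This proves the claim.

**Conclusion.** At the root, $(2h+1)\zeta=1/2$ and $w_0(g,s)\ge\mathrm e^{-\kappa(g)}/2$. Keeping a single term of the expectation in (8) gives, for every test,
$$|R(g)-S(g)|-\tfrac12\big(R(g)+S(g)\big)\le(2h+1)T\big(\kappa(g)+\ln2\big)+4T\le(4h+6)T\kappa(g).$$
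Both inequalities of part 2 follow with $K=(8h+12)T=L^{O(1)}$. ∎
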